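# Parallel Complexity of Learning DFA from Random Counterexamples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balcázar, Díaz, Gavaldà and Watanabe showed that learning an $n$-state deterministic finite automaton from membership and equivalence queries, with polynomially many processors, takes parallel time $\Theta(n/\log n)$. We determine how far this can be improved when counterexamples are drawn at random. We work in their bounded model, where only binary strings of length at most $m$ matter and hypotheses are automata of polynomial size, and we take $m\le n$. With uniformly distributed counterexamples, the optimal expected time on a CRCW PRAM is $\Theta(1+m/\log n)$. For polylogarithmic $m$ this is an exponential improvement. If the distribution is unknown, the bound $\Theta(n/\log n)$ returns. This happens already for $m=\log^5 n$, and even if the probabilities of any two strings differ by a factor of at most $4^m$. Both lower bounds hold for randomized learners of unlimited computational power.

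## 1. Introduction

Angluin [2] proved that deterministic finite automata (dfa) are learnable in polynomial time from membership and equivalence queries. Balcázar, Díaz, Gavaldà and Watanabe [4] asked how much of this work can be done in parallel. They used *bounded learning*, in which the learner is given a bound $n$ on the number of states and a length $m$, and must find a dfa that is correct on all strings of length at most $m$.

**Proposition 1.1.** [4, 5] With polynomially many processors, a CRCW PRAM can learn dfa from every teacher in time $O(n/\log n)$. It cannot do so in time $o(n/\log n)$.

The lower bound applies as soon as $m$ is a large enough multiple of $\log n$. Its proof combines a bound on the number of equivalence queries of a sequential learner with a simulation due to Bshouty and Cleve [7]. That simulation answers a whole round of equivalence queries at the cost of one, by giving the others counterexamples that the learner could have found for itself. A teacher who *samples* the errors of each hypothesis cannot be simulated in this way. We ask whether dfa remain hard to learn in parallel from such a teacher.

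First, we show that they do not if the sampling is uniform and $m$ is small. We give a learner that runs in expected time $O(1+m/\log n)$ (Theorem 3.1). For $m=\log^2 n$ this is $O(\log n)$, although $\Omega(n/\log^2 n)$ equivalence queries are still needed in total. The learner divides the number of misclassified strings by $n$ in constant time. It must do so when the errors are exponentially rare, and without letting its hypothesis grow.

Second, we show that this running time is optimal (Theorem 4.1).

Finally, we consider a distribution that the learner does not know. Call the ratio of its largest to its smallest probability its *skew*. With skew $2^{\Theta(n)}$, a teacher can reveal the strings of a finite language one at a time, so a lower bound is no surprise. We show that the full bound $\Omega(n/\log n)$ holds with polylogarithmic $m$ and quasi-polynomial skew (Theorem 5.1).

For polynomial resources and $\log^5 n\le m\le n$, the results are as follows.

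| Counterexamples | Parallel time |
|---|---|
| adversarial [4, 5] | $\Theta(n/\log n)$ |
| uniform | $\Theta(m/\log n)$ |
| unknown distribution of skew at most $4^m$ | $\Theta(n/\log n)$ |

Random counterexamples were studied by Angluin and Dohrn [3], and recently in greater generality by Braverman et al. [6]. These papers bound the number of queries of a sequential learner for general classes. They do not give efficient algorithms for dfa.

The closest result on rounds is due to Głuch and Urbanke [9]. Their boosting algorithm reaches error $\varepsilon$ under an unknown distribution in $\mathrm{polylog}(1/\varepsilon)$ batches of queries. It needs a procedure for finding consistent concepts, and its hypotheses are majority-like votes. For skew $4^m$ it uses $\mathrm{poly}(m)$ rounds. Theorem 5.1 shows that this is impossible when the hypotheses must be dfa of polynomial size, even with membership queries.

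As in [9], we sample a region by complementing the hypothesis on it. Lemma 3.3 learns a set with small relative error from random members of it. This kind of problem was studied for other classes by De, Diakonikolas and Servedio [8]. Sampled prefixes were used as states of a branching program by Gopalan, Klivans and Meka [10].

## 2. Preliminaries

The alphabet is $\Sigma=\{0,1\}$, the empty string is $\lambda$, and logarithms are binary. We write $|x|$ for length, $\|A\|$ for cardinality, and $\triangle$ for symmetric difference. Throughout, $1\le m\le n$ and $n$ is sufficiently large. Let $X=\Sigma^{\le m}$, so that $\|X\|<2^{m+1}$. For $A\subseteq X$ and $u\in X$, the *residual* $A_u$ is $\{v: uv\in A\}$.

The target $L$ is accepted by a dfa with at most $n$ states. For a dfa $H$, let $err(H)=(L(H)\triangle L)\cap X$. A learner *succeeds* if it outputs a dfa $H$ with $err(H)=\emptyset$. As in Definition 2.1 of [4], the output need not be minimal.

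**Teachers and Learners**

A *teacher* is given by a positive weight function $\omega$ on $X$, fixed together with the target before learning starts. It answers membership queries correctly. To an equivalence query $H$ it answers "yes" if $err(H)=\emptyset$. Otherwise it returns $x\in err(H)$ with probability proportional to $\omega(x)$, independently for each query. Its *skew* is $\max\omega/\min\omega$. The *uniform teacher* has skew 1.

A learner is *$P$-bounded*, for $P\ge n$, if in each round it asks at most $P$ queries, each being a string of length at most $P$ or a dfa with at most $P$ states. It may be randomized, and its computation is unrestricted. A PRAM with polynomially many processors and polynomial memory is $P$-bounded for a polynomial $P$, with one round per step. Our PRAM does arithmetic on $O(\log n)$-bit integers at unit cost and presents a dfa by its transition table.

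**Two Lemmas**

The *distance* between two distributions means their total variation distance.

**Lemma 2.1.** Let $Y$ and $E$ be finite sets with $Y\neq\emptyset$ and $\|Y\|\ge B\|E\|$, where $B>1$. The uniform distributions on $Y$ and on $Y\triangle E$ are at distance at most $1/B$.

**Proof.** With $Y'=Y\triangle E$, the distance is $1-\|Y\cap Y'\|/\max(\|Y\|,\|Y'\|)\le\|E\|/\|Y\|$. □

The next lemma is the usual hybrid argument for lower bounds on rounds.

**Lemma 2.2.** Let a random sequence $z_1,\dots,z_T$ determine the target and the teacher, and let $gR<T$. Assume the following.

(a) For each $t\in\{0,g,\dots,g(R-1)\}$ there is a randomized answering rule that depends only on $z_1,\dots,z_{t+g}$. For every value of $z_1,\dots,z_t$ and every permitted query, the expected distance between the answer distributions of the rule and of the teacher is at most $\eta$. The expectation is over the remaining $z_j$.

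(b) Given any value of $z_1,\dots,z_{T-1}$, no set equals $L\cap X$ with probability more than $1/4$.

Then a $P$-bounded learner with $R$ rounds succeeds with probability at most $1/4+PR\eta$.

**Proof.** Consider an ideal run in which round $j+1$ is answered by the rule for $t=gj$. Given $z_1,\dots,z_t$, the queries of that round are independent of the remaining $z_i$. By (a), we can couple the real run with the ideal one, query by query, so that they differ with probability at most $PR\eta$. Given $z_1,\dots,z_{T-1}$, the ideal output is independent of $z_T$. By (b), it is correct with probability at most $1/4$. □

## 3. Learning from the Uniform Teacher

**Theorem 3.1.** There is a deterministic CRCW PRAM learner with $n^{O(1)}$ processors and memory that, for $m\le n$, learns every $n$-state dfa up to length $m$ from the uniform teacher in expected time $O(1+m/\log n)$. Its output is always correct.

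All our hypotheses are *layered*. Their states form layers $0,\dots,m$, layer 0 consists of the initial state, and transitions go from each layer to the next. States in any layer may accept. Layer $m$ leads to a rejecting sink, which we do not count. The *width* is the size of the largest layer.

The learner is shown in Figure 1. Procedure *CORRECT* removes almost all errors but widens the hypothesis. Procedure *SHRINK* restores the width and multiplies the number of errors by a fixed polynomial. The width produced by *CORRECT* does not depend on its accuracy, so we can make the gain exceed the loss.

1. $H:=$ a layered dfa of width 1 that accepts nothing;
2. **loop**
3. &emsp;ask $H$ as an equivalence query;
4. &emsp;$G:=$ *CORRECT*$(H)$;
5. &emsp;ask $G$ as an equivalence query;
6. &emsp;$H:=$ *SHRINK*$(G)$
7. **end loop**.

Figure 1: The learner. It halts with the first hypothesis, in any line or procedure, that receives "yes".

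Halting inside a procedure only helps. In the analysis we therefore let the procedure continue, with $\lambda$ in place of the missing counterexample.

Both procedures must run a known dfa on known strings. Pointer jumping does this in time $O(\log m)$ without queries. To save that factor we use the teacher.

**Lemma 3.2.** The state that a layered dfa of polynomial size reaches on a given $x\in X$ can be found in constant time, except for a detectable failure of probability $2^{-\Omega(n)}$.

**Proof.** For each state $s$ in layer $|x|$, build a layered dfa $Q$ that ignores the letters of its input, follows the transitions for $x$, and then keeps its state. Let it accept $\Sigma^m$ if that state is $s$, and nothing otherwise. Build in the same way $Q'$ accepting $\Sigma^m-L(Q)$. Ask each $n$ times.

One of the two errs on at least half of $\Sigma^m$, which is more than a quarter of $X$. So a counterexample of length $m$ is returned, except with probability $(3/4)^n$. A membership query on it tells whether $L(Q)$ is empty. □

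If an evaluation fails, the learner restarts the current iteration. In the next two lemmas we treat evaluations as exact.

**Correcting a Hypothesis**

**Lemma 3.3.** Let $\varepsilon=n^{-c}$ for a fixed positive integer $c$, and let $H$ be layered, of width at most $n$, with $err(H)\ne\emptyset$. With $O(1)$ rounds of polynomially many queries, one can build a layered $G$ with at most $n^5$ states such that $\|err(G)\|\le\varepsilon\|err(H)\|$ with probability at least $1-\varepsilon$.

**Proof.** Let $D=err(H)$. We can sample $D$ uniformly by asking $H$. We can test membership in $D$ by a membership query and an evaluation. For each $i$, the strings of length $i$ have at most $n^2$ different residuals $D_u$. Put

$$\delta=\frac{\varepsilon}{10n},\qquad N=\frac{8n^3}{\varepsilon^2},\qquad \gamma=\frac{\varepsilon}{4n^3N},\qquad M=\frac{n}{\gamma\delta}.$$

Draw from $D$ a sample $S_0$ of size $M$ and samples $S_1,\dots,S_m$ of size $N$ each. Let $V_i=\{v: uv\in S_0\text{ for some }u\in\Sigma^i\}$. For $u\in\Sigma^i$ define $row(u)=D_u\cap V_i$.

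For $i\ge1$, list in order the prefixes of length $i$ of the strings in $S_i$, skipping strings that are too short. The first prefix with a given row is the *representative* of that row.

We build a layered dfa. Its initial state is $\lambda$. Layer $i\geq1$ consists of the representatives of length $i$ and a dead state, from which nothing is accepted. A state $r$ accepts iff $r\in D$. On letter $a$ it moves to the representative of $row(ra)$, or to the dead state if there is none.

Let $D'$ be the language of this dfa, and let $G$ be the product automaton for $L(H)\triangle D'$. It has at most $(m+1)n(n^2+1)\le n^5$ states, and $err(G)=D\triangle D'$. All the rows needed can be computed together once the samples are known.

Let $p(u)=\|D_u\|/\|D\|$, the probability that a sample string begins with $u$. Call $u$ *heavy* if the strings $u'$ with $|u'|=|u|$ and $D_{u'}=D_u$ have total $p$-value at least $\gamma$, and *light* otherwise. The light strings of each length have total $p$-value at most $n^2\gamma$.

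**Claim 1.** Except with probability $\varepsilon/2$, all representatives are heavy, and $\|D_u-D_{u'}\|\le\delta\|D_u\|$ whenever $u$ is heavy, $|u|=|u'|$ and $row(u)=row(u')$.

**Proof.** A light prefix is listed with probability at most $mNn^2\gamma\le\varepsilon/4$. Now suppose that $u$ is heavy and $\|D_u-D_{u'}\|>\delta\|D_u\|$. Each string of $S_0$ contributes an element of $D_u-D_{u'}$ to $V_{|u|}$ with probability at least $\gamma\delta$. So the two rows are equal with probability at most $e^{-n}$. There are at most $n^5$ pairs of residuals to consider. □ Claim 1

For a string $y$ that does not lead to a dead state, let $r(y)$ be the state it reaches, and put $u(ya)=r(y)a$.

Consider the following random walk, started at $y=\lambda$. With $r=r(y)$, choose $v\in D_r$ uniformly. (This set is nonempty, since $r$ is a prefix of a string in $D$.) If $v=\lambda$, stop. Otherwise append the first letter of $v$ to $y$. The walk *fails*, and ends, if the new $y$ leads to a dead state or $u(y)$ is light. Let $\varphi$ be the probability of failure, given the samples.

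**Claim 2.** Except with probability $\varepsilon/2$, we have $\varphi\le\varepsilon/2$.

**Proof.** Fix $S_0$, and take probabilities over $S_1,\dots,S_m$ and the walk. We show by induction on $i$ that the walk reaches a string $y$ of length $i$ with $u(y)=u$ with probability at most $p(u)$, and one with $r(y)=r$ with probability at most $p(r)$.

The second statement is trivial for $i=0$. It implies the first statement for the next length, since $p(r)\cdot\|D_{ra}\|/\|D_r\|=p(ra)$.

Now assume the first statement for $i$. For a row $\rho$ at length $i$, let $p_\rho$ be the total $p$-value of the strings with that row. Then $u(y)$ has row $\rho$ with probability at most $p_\rho$, and this event is independent of $S_i$. If $p_\rho>0$, a string $r$ with row $\rho$ becomes its representative with probability at most $p(r)/p_\rho$. Multiplying gives the second statement for $i$.

Row $\rho$ has no representative with probability $(1-p_\rho)^N$. So the walk fails at length $i$ with probability at most

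$$n^2\gamma+\sum_\rho p_\rho(1-p_\rho)^N\le 2n^2/N.$$

Thus $\varphi$ has expectation at most $2n^3/N=\varepsilon^2/4$, and Markov's inequality applies. □ Claim 2

Assume the conclusions of both claims. We first show that $D'$ is not much smaller than $D$. Suppose the walk can stop at $y$ without failing. Then $y\in D'$. Let $u_j$ and $r_j$ be the values of $u(\cdot)$ and $r(\cdot)$ on the prefix of $y$ of length $j$. The probability of stopping at $y$ is

$$\frac1{\|D_{r_{|y|}}\|}\prod_{j=1}^{|y|}\frac{\|D_{u_j}\|}{\|D_{r_{j-1}}\|}=\frac1{\|D\|}\prod_{j=1}^{|y|}\frac{\|D_{u_j}\|}{\|D_{r_j}\|}\le\frac{(1-\delta)^{-m}}{\|D\|},$$

because each $u_j$ is heavy and has the same row as $r_j$. These probabilities add up to $1-\varphi$. Hence $\|D'\|\ge(1-\varphi-m\delta)\|D\|$.

Next we show that little of $D'$ lies outside $D$. Define

$$D^i=\{x\in D':|x|<i\}\ \cup\ \bigcup_y\, yD_{r(y)},$$

where $y$ ranges over the strings of length $i$ that do not lead to a dead state. Then $D^0=D$ and $D^m=D'$. Moreover, $D^i-D^{i-1}$ is the union of the sets $y(D_{r(y)}-D_{u(y)})$.

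Representatives are heavy, so $\|D^i-D^{i-1}\|\le\delta\|D^i\|$. It follows that $\|D^i\|\le(1-\delta)^{-m}\|D\|\le2\|D\|$, and therefore $\|D'-D\|\le2m\delta\|D\|$. Altogether,

$$\|D\triangle D'\|=\|D\|-\|D'\|+2\|D'-D\|\le(\varphi+5m\delta)\|D\|\le\varepsilon\|D\|.\qquad\square$$

**Shrinking a Hypothesis**

**Lemma 3.4.** Let $G$ be layered, with at most $n^5$ states and $e=\|err(G)\|\ge1$. With $O(1)$ rounds of polynomially many queries, one can build a layered $H$ of width at most $n$ such that $\|err(H)\|\le n^{27}e$ with probability at least $1-n^{-2}$.

**Proof.** For a state $s$ in layer $i$, let $A_s\subseteq\Sigma^i$ be the set of strings that lead to $s$, and let $G_s$ be the set of strings accepted from $s$. For a set $C$ of states in layer $i$, and for states $s,s'$ in that layer, put

$$A_C=\bigcup_{s\in C}A_s,\qquad Y_C=A_C\,\Sigma^{\le m-i},\qquad Y_{s,s'}=A_s\,(G_s\triangle G_{s'}).$$

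To *probe* a set $Y$ is to ask an equivalence query for $L(G)\triangle Y$. For $Y_C$, the required dfa is $G$ with an extra bit that records a visit to $C$. For $Y_{s,s'}$, it is $G$ with the transitions and acceptance of $s$ replaced by those of $s'$.

Let $B=n^{13}$. By Lemma 2.1, if $\|Y\|\ge Be$, then the answer to a probe is within distance $1/B$ of uniform on $Y$. The procedure does the following for all layers $i$ in parallel.

1. For each state $s$, probe $Y_{\{s\}}$ and let $u_s$ be the first $i$ letters of the answer. For each pair $s,s'$, probe $Y_{s,s'}$ and let $v_{s,s'}$ be the answer without its first $i$ letters. If an answer is too short, use $0^i$ or $\lambda$, respectively.
2. Ask membership queries for all $u_sv$, where $v$ ranges over the suffixes obtained for this layer. Put two states in the same *cluster* if their vectors of answers are equal.
3. For each cluster $C$, probe $Y_C$. If the path of the answer in $G$ visits $C$, let $r_C$ be the state visited. Otherwise let $r_C$ be the first state of $C$.

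The states of $H$ are the clusters. Cluster $C$ accepts iff $r_C$ does. On letter $a$ it moves to the cluster containing the $a$-successor of $r_C$. The cluster of $s$ is determined by the state that the *target* reaches on $u_s$, so $H$ has width at most $n$.

**Claim 3.** Except with probability $5n^{-3}$, any two states $s,s'$ in the same cluster satisfy

$$\min(\|A_s\|,\|A_{s'}\|)\cdot\|G_s\triangle G_{s'}\|<Be.$$

**Proof.** Take a pair in one layer that violates the inequality. Each of $Y_{\{s\}}$, $Y_{\{s'\}}$ and $Y_{s,s'}$ has at least $Be$ elements. So, up to distance $3/B$, the strings $u_s$, $u_{s'}$ and $v=v_{s,s'}$ are independent and uniform in $A_s$, $A_{s'}$ and $G_s\triangle G_{s'}$.

Under that distribution, $G$ accepts exactly one of $u_sv$ and $u_{s'}v$. Each of the two is uniform in a set of size at least $Be$, so it lies in $err(G)$ with probability at most $1/B$. Hence $s$ and $s'$ share a cluster with probability at most $5/B$. There are at most $n^{10}$ pairs. □ Claim 3

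Fix clusters that satisfy Claim 3. Let $H^*$ be built like $H$, but from independent ideal choices $r^*_C$, where $r_C^*=s$ with probability $\|A_s\|/\|A_C\|$. The choice is arbitrary if $A_C=\emptyset$; such clusters are never reached, and we omit them from sums.

For $y\in\Sigma^i$, let $\sigma(y)=r^*_C$, where $C$ is the cluster that $H^*$ reaches on $y$. Let $\tau(ya)$ be the $a$-successor of $\sigma(y)$ in $G$. We claim that for uniform $y\in\Sigma^i$ and random ideal choices, $\Pr[\sigma(y)=s]=\|A_s\|/2^i$.

This is clear for $i=0$. If it holds for $i-1$, then $\Pr[\tau(y)=s]=\|A_s\|/2^i$. Since $\tau(y)$ is independent of the choices in layer $i$, for $s,s'\in C$ we have

$$\Pr[\tau(y)=s,\ \sigma(y)=s']=\frac{\|A_s\|\,\|A_{s'}\|}{2^i\,\|A_C\|}.\tag{1}$$

Summing over $s$ completes the induction.

Define

$$W^i=\{x\in L(H^*):|x|<i\}\cup\bigcup_{y\in\Sigma^i}yG_{\sigma(y)}.$$

Then $W^0=L(G)$ and $W^m=L(H^*)$. The set $W^{i-1}$ is given by the same formula as $W^i$, with $\tau$ in place of $\sigma$. By (1) and Claim 3, the expectation of $\|L(G)\triangle L(H^*)\|$ is therefore at most

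$$\sum_C\ \sum_{s,s'\in C}\frac{\|A_s\|\,\|A_{s'}\|}{\|A_C\|}\,\|G_s\triangle G_{s'}\|\le n^{10}Be.$$

It remains to compare $H$ with $H^*$. Call $C$ *large* if $\|Y_C\|\ge Be$. Coupling each cluster separately, we can arrange that $r_C=r_C^*$ for all large $C$, except with probability $n^5/B$. In that case $H$ and $H^*$ agree on every string whose path in $H^*$ visits only large clusters.

The expected number of strings in $X$ whose path in $H^*$ visits a given $C$ is $\|Y_C\|$. So the expected number that visit a cluster that is not large is at most $n^5Be$.

Hence, when the coupling succeeds, $\|err(H)\|\le e+Z$, where $Z$ is nonnegative and has expectation at most $2n^{23}e$. We have $Z\le2n^{26}e$ except with probability $n^{-3}$. The exceptional probabilities add up to less than $n^{-2}$. □

**Proof of Theorem 3.1.** Use Lemma 3.3 with $\varepsilon=n^{-28}$ for *CORRECT*, and Lemma 3.4 for *SHRINK*. Except with probability $2n^{-2}$, an iteration either halts or divides $\|err(H)\|$ by at least $n$. So from any $H$, the learner halts within $\lceil(m+1)/\log n\rceil+1$ iterations with probability at least $1/2$. The expected number of iterations is $O(1+m/\log n)$.

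Apart from queries and evaluations, an iteration copies and concatenates strings, compares vectors, selects the first member of a class, and fills in transition tables. A CRCW PRAM with polynomially many processors does each of these in constant time. Representatives are named by their positions in the samples, and clusters by their first members. Tables may have unused entries.

We must also keep the names from growing between iterations. After *SHRINK*, each layer has at most $n$ names of $O(\log n)$ bits. The product of their differences has $O(n^2\log n)$ prime factors, so the names remain distinct modulo some $q\le n^3$. The learner tests all $q$ in parallel and reduces the names modulo the least one that works. □

## 4. A Lower Bound for the Uniform Teacher

**Theorem 4.1.** Let $m\le n\le P$. Suppose a $P$-bounded learner succeeds with probability at least $1/2$ on every $n$-state target with the uniform teacher. Then it needs at least $\big\lfloor (m-2)/\lceil\log(16Pn)\rceil\big\rfloor$ rounds.

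**Proof.** Let $h=\lceil\log(16Pn)\rceil$ and $T=\lfloor(m-2)/h\rfloor$, and assume $T\ge1$. Choose $z_1,\dots,z_T\in\Sigma^h$ uniformly and independently. Put

$$C_t=z_1\cdots z_t\Sigma^*,\qquad L_t=C_1\triangle\cdots\triangle C_t.$$

The target is $L=L_T$. It is accepted by a chain of $Th$ states together with two sinks.

Suppose the learner uses $R<T$ rounds. We apply Lemma 2.2 with $g=1$. The rule for $t$ acts as the uniform teacher for $L_{t+1}$. Since $L\triangle L_{t+1}\subseteq C_{t+2}$, it answers a membership query wrongly with probability at most $2^{-h}$.

For an equivalence query $H$, the rule samples from $F=F_0\triangle Y$, where $F_0=(L(H)\triangle L_t)\cap X$ is fixed and $Y=C_{t+1}\cap X$. Different values of $z_{t+1}$ give disjoint sets $Y$ of equal size. By the triangle inequality, $\|F\|<\|Y\|$ for at most one value.

For all other values, $\|F\|\ge\|Y\|\ge2^h\|C_{t+2}\cap X\|$. Lemma 2.1 then bounds the distance to the teacher's answer by $2^{-h}$. So (a) holds with $\eta=2^{1-h}$.

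Different values of $z_T$ give different sets $L\cap X$, so (b) holds. The learner succeeds with probability at most $1/4+1/8$, a contradiction. □

A learner that is always correct can be stopped after twice its expected time. This gives the following.

**Corollary 4.2.** For $m\le n$, with polynomially many processors and polynomial memory, the optimal expected CRCW PRAM time for learning dfa from the uniform teacher is $\Theta(1+m/\log n)$.

**Remark.** The total number of equivalence queries remains large. As in [4], take as targets the sets of $T=\lfloor(n-2)/m\rfloor$ strings of length $m=\lceil\log^2n\rceil$. There are at least $(2^m/T)^T$ of them. Fix the coins of a learner that asks at most $q$ equivalence queries and $Q$ distinct membership queries. At most $T$ membership answers are positive, so there are at most $2^{(m+1)q}(Q+1)^T$ possible transcripts. For polynomial $Q$, success probability $1/2$ thus forces $q=\Omega(n/\log^2n)$, whatever the teacher. Yet $O(\log n)$ rounds suffice. Hence the simulation of [7] has no analogue for the uniform teacher.

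## 5. Teachers with an Unknown Distribution

**Theorem 5.1.** There is a constant $c$ such that the following holds whenever $c\log^2n\log^2P\le m\le n\le P$. Suppose a $P$-bounded learner, which is not given $\omega$, succeeds with probability at least $1/2$ for every $n$-state target and every teacher of skew at most $4^m$. Then it needs $\Omega(n/\log P)$ rounds.

Let $h=\lceil\log(64P^4)\rceil$ and $T=\lfloor n/2h\rfloor-1$. We cut each string from the left into *blocks* of length $h$, ignoring an incomplete last block. Let $z_1,\dots,z_T$ be a uniformly random sequence of distinct blocks. Let $f_j(x)$ be the parity of the number of blocks of $x$ that belong to $\{z_1,\dots,z_j\}$.

The target is $L=\{x:f_T(x)=1\}$. A dfa for it keeps a parity bit, together with either a node in the trie of the $z_j$ or a position in a block that has left the trie. This takes at most $2(T+1)h\le n$ states.

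Call $x$ *$i$-steady* if no two consecutive terms of $f_1(x),\dots,f_i(x)$ both differ from $f_i(x)$. The teacher gives weight 1 to the $T$-steady strings and weight $4^{-m}$ to all others.

The idea is that the label of a $T$-steady string is $f_{t+1}(x)$ or $f_{t+2}(x)$, for every $t$. To a learner who knows $z_1,\dots,z_t$, a steady counterexample is then unlikely to reveal more than the next two blocks. The learner could escape by being correct on all steady strings. The next lemma will show that a small dfa cannot do this.

Its pigeonhole step is familiar from deterministic streaming lower bounds [1]. The repeated shrinking resembles Stoeckl's argument for finding a missing item [11].

**Lemma 5.2.** Fix distinct blocks $z_1,\dots,z_t$, where $0\le t\le n$, and a dfa $H$ with at most $P$ states. There are strings $x_0,x_1$, each a concatenation of $O(\log P\log^2n)$ of these blocks, such that

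(1) $x_0$ and $x_1$ lead $H$ to the same state, and

(2) for $b=0,1$, no two consecutive terms of $f_1(x_b),\dots,f_t(x_b)$ both differ from $b$.

**Proof.** Define the *profile* of a concatenation $w$ of blocks to be $\{j\in\{1,\dots,t\}:f_j(w)=1\}$. Concatenation corresponds to symmetric difference of profiles. The interval $[a,b]$ is the profile of $z_az_{b+1}$, or of $z_a$ if $b=t$. So a union of $l$ intervals is the profile of a string of at most $2l$ blocks.

Let $k=\lceil6\log P\rceil$. We maintain strings $u,u'$ that lead $H$ to the same state, and the set

$$Z=\{j\in\{1,\dots,t\}:f_j(u)=f_j(u')\}.$$

Initially $u=u'=\lambda$. While $\|Z\|\ge k$, we perform the following step.

Cut $Z$, in increasing order, into pieces $Z_1,\dots,Z_k$, each of size at least $\|Z\|/2k$. For $I\subseteq\{1,\dots,k\}$, let $w_I$ be a shortest concatenation of the given blocks with profile $\bigcup_{i\in I}Z_i$. At least $2^k/P$ of the strings $uw_I$ lead to one common state.

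By Hoeffding's inequality, a Hamming ball of radius $k/4$ contains at most $2^ke^{-k/8}<2^k/P$ sets. So two of those strings have indices $I,I'$ with $\|I\triangle I'\|>k/4$. Replace $u$ by $uw_I$ and $u'$ by $u'w_{I'}$. They still lead to the same state, and $Z$ loses exactly the pieces indexed by $I\triangle I'$.

Each step removes at least an eighth of $Z$, so there are $O(\log n)$ steps. Each cutting adds at most $k-1$ intervals, so in step $d$ the pieces consist of at most $dk$ intervals in total. The final $u$ and $u'$ therefore have $O(k\log^2n)$ blocks.

Now $\|Z\|<k$. Let $v$ be a string of at most $2k$ blocks whose profile is the set of odd members of $Z$. Put $x_0=uuv$ and $x_1=u'uv$. Then $f_j(x_0)=1$ only for odd $j\in Z$, and $f_j(x_1)=0$ only for even $j\in Z$. □

**Proof of Theorem 5.1.** Suppose the learner uses $R<T/2$ rounds. We apply Lemma 2.2 with $g=2$. Let $\theta=PT\,2^{1-h}$.

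Given $z_1,\dots,z_i$, each later $z_j$ is uniform over at least $2^{h-1}$ blocks. So a fixed string of length at most $P$ has some $z_j$ with $j>i$ among its blocks with probability at most $\theta$.

Fix $t$ and $z_1,\dots,z_t$. The rule for $t$ answers a membership query $x$ with $f_{t+2}(x)$. This is wrong with probability at most $\theta$.

For an equivalence query $H$, write $H(x)=1$ if $H$ accepts $x$, and $H(x)=0$ otherwise. Define

$$E_i=\{x\in X: x\text{ is }i\text{-steady and }H(x)\ne f_i(x)\},\qquad F=E_{t+1}\cup E_{t+2}.$$

The set $E_i$ depends only on $z_1,\dots,z_i$, and $E_T$ is the set of counterexamples of weight 1. The rule returns a uniform element of $F$, or "yes" if $F$ is empty.

**Claim 4.** $E_{t+1}$ is empty for at most one value of $z_{t+1}$.

**Proof.** Let $z\ne z'$ be two possible values. Take $x_0,x_1$ from Lemma 5.2. Put $a_b=f_t(x_b)\oplus b$ and $v=z^{a_0}(z')^{a_1}$. For a suitable $c$, both $x_0v$ and $x_1v$ lie in $X$.

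If $z_{t+1}=z$, then $x_0v$ is $(t+1)$-steady and $f_{t+1}(x_0v)=0$. If $z_{t+1}=z'$, then $x_1v$ is $(t+1)$-steady and $f_{t+1}(x_1v)=1$. Since $H(x_0v)=H(x_1v)$, the set $E_{t+1}$ is nonempty in at least one of the two cases. □ Claim 4

**Claim 5.** $E_T\subseteq F$, and the expectation of $\|F-E_T\|/\|F\|$ is at most $2\theta$, where $0/0$ is read as 0.

**Proof.** Let $x\in E_T$. Since $x$ is $T$-steady, $f_i(x)=f_T(x)$ for some $i\in\{t+1,t+2\}$. Then $x$ is $i$-steady and $x\in E_i$.

Conversely, suppose that $x\in E_i$ and that no $z_j$ with $j>i$ is a block of $x$. Then $f_i(x)=f_{i+1}(x)=\dots=f_T(x)$, so $x\in E_T$. Conditioning on $z_1,\dots,z_i$ fixes $E_i$. Hence $\|E_i-E_T\|/\|E_i\|$ has expectation at most $\theta$. The sum of these ratios for $i=t+1,t+2$ bounds $\|F-E_T\|/\|F\|$. □ Claim 5

Suppose $F\ne\emptyset$. The strings of weight $4^{-m}$ have total weight less than $2^{1-m}$. So the teacher and the rule both give each element of $E_T$ probability at least $1/(\|F\|+2^{1-m})$. Their answers are at distance at most

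$$1-\frac{\|E_T\|}{\|F\|+2^{1-m}}\le\frac{\|F-E_T\|}{\|F\|}+2^{1-m}.$$

By Claim 4, $F$ is empty with probability at most $2^{1-h}$. Since $m\ge h$, the expected distance is at most $2\theta+2^{1-m}+2^{1-h}\le4\theta$. So (a) holds with $\eta=4\theta$.

Condition (b) holds because $L\cap\Sigma^h=\{z_1,\dots,z_T\}$. Finally, $PR\eta\le8P^4/2^h\le1/8$, so the learner succeeds with probability at most $3/8$. This contradiction shows that $R\ge T/2=\Omega(n/\log P)$. □

The algorithm of Proposition 1.1 works with every teacher, so the bound is tight.

**Corollary 5.3.** Let $\log^5n\le m\le n$. With polynomially many processors and polynomial memory, learning dfa from an unknown teacher of skew at most $4^m$ takes CRCW PRAM time $\Theta(n/\log n)$.

The next proposition shows that Theorem 5.1 needs both a distribution that is unknown and a skew that is superpolynomial. It counts rounds only; its learner is not claimed to be efficient.

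**Proposition 5.4.** Suppose the learner is given an integer $K$ and weights $\omega'$ of skew at most $4^m$ such that, after scaling, $\omega'\le\omega\le K\omega'$. Then it can succeed with probability at least $1/2$ in $O(1+m/\log n)$ rounds, each consisting of $Kn^3$ equivalence queries with $n$-state hypotheses.

**Proof.** Ask the current hypothesis $H$ a total of $Kn^3$ times, and let $D=err(H)$. Among the $n$-state dfa $H'$ that disagree with $H$ on all the counterexamples, choose one that minimizes $\omega'(D')$, where $D'=(L(H)\triangle L(H'))\cap X$. The target is a candidate, so $\omega'(D')\le\omega'(D)$.

A fixed dfa with $\omega'(D-D')>\omega'(D)/2n$ is a candidate with probability at most $e^{-n^2/2}$, and there are $n^{O(n)}$ dfa. So, except with probability $e^{-\Omega(n^2)}$,

$$\omega'(err(H'))=\omega'(D\triangle D')\le2\,\omega'(D-D')\le\omega'(D)/n.$$

Since $\omega'(X)/\min\omega'<2^{3m+1}$, no error remains after $\lceil(3m+1)/\log n\rceil$ such rounds. □

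## References

[1] Alon, N., Matias, Y., and Szegedy, M., The space complexity of approximating the frequency moments, *Journal of Computer and System Sciences*, Vol. 58, 1999, pp. 137–147.

[2] Angluin, D., Learning regular sets from queries and counterexamples, *Information and Computation*, Vol. 75, 1987, pp. 87–106.

[3] Angluin, D., and Dohrn, T., The power of random counterexamples, in *Proc. Algorithmic Learning Theory*, 2017.

[4] Balcázar, J.L., Díaz, J., Gavaldà, R., and Watanabe, O., Sequential and parallel complexity of learning DFA.

[5] Balcázar, J.L., Díaz, J., Gavaldà, R., and Watanabe, O., An optimal parallel algorithm for learning DFA, in *Proc. Conference on Computational Learning Theory*, 1994.

[6] Braverman, M., Livni, R., Mansour, Y., Moran, S., and Nissim, K., Learning from equivalence queries, revisited, arXiv:2604.04535, 2026.

[7] Bshouty, N., and Cleve, R., On the exact learning of formulas in parallel, in *Proc. 33rd IEEE Symp. on Foundations of Computer Science*, 1992, pp. 513–522.

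[8] De, A., Diakonikolas, I., and Servedio, R., Learning from satisfying assignments, in *Proc. ACM-SIAM Symp. on Discrete Algorithms*, 2015.

[9] Głuch, G., and Urbanke, R., Adversarial robustness: what fools you makes you stronger, arXiv:2102.05475, 2021.

[10] Gopalan, P., Klivans, A., and Meka, R., Learning functions of halfspaces using prefix covers, in *Proc. Conference on Learning Theory*, 2012.

[11] Stoeckl, M., Streaming algorithms for the missing item finding problem, in *Proc. ACM-SIAM Symp. on Discrete Algorithms*, 2023.
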